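# Equal Tiers Are the Slow Case: Limits of Recovering Shapley Values by Regrouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiered federated learning values clients through a partition that the server revises over time. The SNOWFL analysis obtains the Shapley value by refining this partition to singletons, which fixed tier capacities rule out. We ask how accurately $T$ regroupings of $n$ clients into $G$ tiers of fixed capacity can recover a client's Shapley value. The game is fixed, its marginals are bounded by $B$, and each round reveals every coalition compatible with the current partition.

For equal tiers, $T\ge G^{C_0}$ with $C_0$ an absolute constant, and $n\ge4G^6\log^3T$, the minimax root-mean-square error lies between constant multiples of
$$\frac{B\log G}{G\sqrt T\log T}\qquad\text{and}\qquad\frac{B\log(G\log T)}{G\sqrt T\log T}.$$
These bounds match when $T\le e^G$. For any fixed unequal proportions and $n$ at least a sufficiently large multiple of $\log T$, the error falls to $O(BT^{-1/2-\gamma})$, with $\gamma>0$ independent of $n$. In large federations, regrouping can therefore beat the Monte Carlo exponent if and only if the capacities are unequal. The lower bound covers all randomized adaptive protocols. The upper bounds use independent uniform regroupings and $T^2$ marginal evaluations per client.

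## 1 Introduction

Federated systems with heterogeneous devices often place clients in a few tiers. SNOWFL (Anonymous) also uses these tiers for valuation: it credits clients in the manner of the Owen value (Owen, 1977) and periodically reassigns them under capacity constraints. Its Appendix A relates this procedure to the Shapley value (Shapley, 1953) for any fixed game with bounded marginals.

That appendix offers two routes. Theorem A.6 refines the partition until every client is alone. With fixed capacities this never happens, and the theorem's error bound is the same in every round. Remark A.8 instead suggests averaging Owen values over time, using an identity of López & Saboya (2009). This respects capacities, and independent uniform regroupings give error at most $B/\sqrt T$.

One might expect to do much better. A single partition exposes exponentially many coalitions. The server may also choose each partition after seeing the previous ones, and combine its observations in any way.

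We show that the benefit depends on whether the capacities are equal. With equal tiers, every compatible ordering passes a tier boundary after exactly $n/G$ clients. Coalitions slightly below this size are then hard to learn about, and a round can be worth only a constant number of samples from them. With unequal tiers, no boundary is common to all orderings, and the obstruction disappears.

Our contributions, all for a fixed game with bounded marginals, are the following.

- **A lower bound for every protocol.** With equal tiers, no randomized adaptive protocol improves on $T^{-1/2}$ by more than a factor of order $G\log T/\log G$. This holds from $T=G$ until $T$ is exponential in the tier size (Theorem 5.1).
- **A nearly matching estimator.** When $T\ge G^{C_0}$ and $n\ge4G^6\log^3T$, we attain this bound within a factor $O(1+\log\log T/\log G)$ (Theorem 5.2).
- **A faster exponent for unequal tiers.** Any fixed imbalance permits error $O(T^{-1/2-\gamma})$, once $n$ is large compared with $\log T$ (Theorem 5.3).
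- **Limits of simpler rules.** Time averages of Owen values on game-independent schedules obtain neither gain when $n$ is large compared with $T$. For fixed proportions, deterministic protocols need exponentially many rounds (Propositions 5.4 and 5.5).

## 2 Related Work

### 2.1 Owen Values and Grouped Valuation

López & Saboya (2009) express the Shapley value as the mean Owen value over partitions with prescribed block sizes. Casajus (2009) treats symmetric distributions over partitions. These identities and SNOWFL's appendix are the closest earlier results, and none bounds the number of partitions from below. Cheng et al. (2026) control the error of a clustered valuation under a Lipschitz condition on the utility. We assume only bounded marginals and study repeated regrouping.

### 2.2 Shapley Estimation

Maleki et al. (2013) give finite-sample Monte Carlo bounds. Goldwasser & Hooker (2023) and Witter et al. (2025) reduce variance with surrogate games. Liu et al. (2026) analyze first-order efficiency, including when coalitions are sampled in bundles.

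We also use a learned control variate. It draws on low-degree Fourier learning (Linial et al., 1993) and Richardson extrapolation. The new point is that tier structure makes the gain uniform over all games in the class, at a rate independent of $n$.

### 2.3 Lower Bounds

Uribarri & Matakos (2026) bound the number of coalition evaluations needed for exact Shapley values of low-order games. Evaluation counts do not settle our question, because one round reveals exponentially many values.

Our hard games adapt the random monotone DNFs of Talagrand (1996), which Belovs & Blais (2016) used against adaptive monotonicity testers. We combine them with Le Cam's method. Proposition 5.4 uses the trace–rank argument behind the bound of Welch (1974).

## 3 Preliminaries

### 3.1 Client Valuation

Let $\mathcal V_B$ be the set of games $\nu:2^{[n]}\to\mathbb R$ with $\nu(\varnothing)=0$ whose marginals all have absolute value at most $B$. This is SNOWFL's Assumption A.1. Fix a client $i$, and put
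$$M=[n]\setminus\{i\},\qquad m=n-1,\qquad f(S)=\nu(S\cup\{i\})-\nu(S)\quad(S\subseteq M).$$
Let $\mu_p$ include each member of $M$ independently with probability $p$, and write $\Phi(p)=\mathbb E_{\mu_p}f$. The Shapley value satisfies (Owen, 1972)
$$\phi_i=\frac1n\sum_{s=0}^{m}\binom ms^{-1}\sum_{|S|=s}f(S)=\int_0^1\Phi(p)\,dp.\tag{1}$$
Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Regrouping under Fixed Capacities

Fix $G\ge2$ and capacities $k_1\ge\dots\ge k_G\ge1$ summing to $n$. Write $c_g=k_g/n$. A *tiering* is a partition $\mathcal P=(P_1,\dots,P_G)$ with $|P_g|=k_g$.

An ordering is *compatible* with $\mathcal P$ if each tier is contiguous in it. The Owen value $\mathrm{Ow}_i(\nu,\mathcal P)$ is the mean marginal of $i$ over compatible orderings. A coalition is *visible* if it is a prefix of such an ordering. Equivalently, it is a union of whole tiers and a subset of one further tier.

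In each of $T$ rounds, a *protocol* chooses a tiering and observes $\nu$ on every visible coalition. Its choices may be randomized and adaptive. It then outputs $\widehat\phi_i$. We study
$$R(T)=\inf_{\text{protocols}}\ \sup_{\nu\in\mathcal V_B}\big(\mathbb E(\widehat\phi_i-\phi_i)^2\big)^{1/2}.$$
Throughout, "error" means root-mean-square error.

## 4 Methodology

### 4.1 Overview

Our estimator draws $T$ independent uniform tierings, so one schedule serves every client. Phase I converts the tierings into independent client labels. Phase II estimates $\Phi(p)$, using one batch of rounds to predict the fluctuations of another. Integrating over $p$ gives the estimate of $\phi_i$.

### 4.2 Phase I: From Tiers to Independent Labels

We use $2N$ rounds in which $i\in P_1$. With equal capacities, any round qualifies after renaming the tiers. For a small $\sigma>0$, define
$$a_g=c_g+\sigma\quad(g\ge2),\qquad a_1=c_1-(G-1)\sigma>0.$$

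**Labelling a round.** Draw $(n_1,\dots,n_G)$ from the multinomial distribution with $m$ trials and probabilities $(a_g)$. The round *succeeds* if $n_g\ge k_g$ for all $g\ge2$.

On success, give label $g$ to all of $P_g$ for each $g\ge2$. Then label $P_1\setminus\{i\}$ uniformly at random, subject to each label $g$ occurring $n_g$ times in total. On failure, for the analysis only, choose a uniform labelling of $M$ with these counts. Call the labelling $\ell$.

### 4.3 Phase II: An Extrapolated Control Variate

**Windows.** For $Q\subseteq\{2,\dots,G\}$, write $a(Q)=\sum_{g\in Q}a_g$, and define $c(Q)$ likewise. A *window* for $p\in(0,1)$ is a nonempty family $\mathcal Q$ of such sets, together with $u\in(0,1)$, such that
$$p=a(Q)+a_1u\qquad\text{for all }Q\in\mathcal Q.$$
Let $q_Q(g)$ be $1$ for $g\in Q$, $u$ for $g=1$, and $0$ otherwise. Define
$$\theta=\frac{a_1u(1-u)}{p(1-p)},\qquad\tilde q_Q=\frac{q_Q-p}{\sqrt{p(1-p)}},\qquad\rho=\sum_ga_g\,\tilde q_Q(g)\,\tilde q_{Q'}(g),$$
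where $Q,Q'$ are independent and uniform in $\mathcal Q$. Under $(a_g)$, each $\tilde q_Q$ has mean $0$ and variance $1-\theta$. Hence
$$|\rho|\le1-\theta.\tag{2}$$

**Two averages.** Fix $Q_0\in\mathcal Q$. Given labellings $\ell,\ell'$, draw $Q$ uniformly from $\mathcal Q$, and then include clients in $S$ independently.

- $Z(\ell')$ is the mean of $f(S)$ when $j$ is included with probability $q_Q(\ell'_j)$.
- $U_\tau(\ell,\ell')$ is the mean of $f(S)$ when $j$ is included with probability
$$q_{Q_0}(\ell_j)+\mathbb I\{\ell_j=1\}\,\frac{\tau\,(q_Q(\ell'_j)-p)}{a_1}.\tag{3}$$

For $0\le\tau\le a_1\theta$, the expression (3) lies in $[0,1]$. Indeed, $1-p\ge a_1(1-u)$ gives $\tau p\le a_1u$, and $p\ge a_1u$ gives $\tau(1-p)\le a_1(1-u)$.

**Extrapolation.** The mean of $U_\tau$ over $\ell$ is a polynomial in $\tau$. It equals $\Phi(p)$ at $0$ and $Z(\ell')$ at $1$. We extrapolate from small $\tau$ to predict the difference.

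Choose $0<\beta\le a_1\theta$, and set
$$\Lambda=\frac{\log N}{4\log(2e/\beta)},\qquad D=\lfloor\Lambda\rfloor,\qquad\tau_s=\frac{s\beta}{D+1},\qquad\omega_s=\prod_{s'\ne s}\frac{1-\tau_{s'}}{\tau_s-\tau_{s'}},$$
where $s,s'\in\{0,\dots,D\}$. Let $\ell$ range over the first $N$ labellings and $\ell'$ over the other $N$. The estimate is
$$\widehat\Phi(p)=\frac1{N^2}\sum_{\ell,\ell'}\Big[Z(\ell')+U_0(\ell,\ell')-\sum_{s=0}^D\omega_sU_{\tau_s}(\ell,\ell')\Big].\tag{4}$$

### 4.4 Computation

We approximate $\int_0^1\widehat\Phi(p)\,dp$ by importance sampling. Draw $p$ uniformly, pick a term of $\widehat\Phi(p)$ with probability proportional to its absolute coefficient, and draw $S$ from that term's distribution. Record $f(S)$ times the coefficient's sign, times the sum of all absolute coefficients.

The output is the mean of $T^2$ such draws. If too few rounds qualify or a labelling fails, the output is $0$. Appendix B specifies $N$, $\sigma$, $\beta$ and the windows. For equal tiers it also uses plain Monte Carlo on a small set of values of $p$.

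## 5 Main Results

### 5.1 Minimax Error

**Theorem 5.1 (Lower bound for all protocols).** *Let $T\ge1$ and $d=\lceil\log(4096T)/\log(1/c_1)\rceil$. If $d<k_G$, then*
$$R(T)\ \ge\ \frac{B\,c_G}{64(d+1)\sqrt T}\prod_{j=1}^d\frac{k_G-j}{k_1-j}.$$

*Comment.* For equal tiers the product is $1$. Replacing $\nu(S)$ by $(\nu(S)+B|S|)/2$ shows that half of this bound holds for monotone games.

**Theorem 5.2 (Equal tiers).** *There is an absolute constant $C_0$ with the following property. If all capacities are equal, $T\ge G^{C_0}$, and $n\ge4G^6\log^3T$, then*
$$\frac1C\cdot\frac{B\log G}{G\sqrt T\log T}\ \le\ R(T)\ \le\ C\,\frac{B\log(G\log T)}{G\sqrt T\log T}.$$
*If also $T\le e^G$, the two sides agree up to an absolute constant.*

**Theorem 5.3 (Unequal tiers).** *Suppose $c_1>c_G$ and $T\ge2$. Put*
$$\delta=\min\{c_G,\,c_1-c_G\},\qquad\gamma=\frac{\delta}{32\log(4/\delta)},\qquad\Gamma=\frac{\log(c_1/c_G)}{\log(1/c_1)}.$$

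*(a) If $n\ge48G^2\delta^{-2}\log T$, then $R(T)\le CB\,(G/T)^{1/2+\gamma}$.*

*(b) If $k_G\ge2d^2$, with $d$ as in Theorem 5.1, then $R(T)=\Omega(BT^{-1/2-\Gamma}/\log T)$. The implied constant depends only on the proportions.*

Both upper bounds are attained by the estimator of Section 4.

*Meaning.* Fix the proportions, and let $T\to\infty$ with $n/\log^3T\to\infty$. Then $R(T)=BT^{-1/2-o(1)}$ if and only if the tiers are equal. For two tiers with proportions $(1\pm\delta)/2$ and $0<\delta\le1/3$, the best gain in the exponent lies between constant multiples of $\delta/\log(1/\delta)$ and $\delta$.

### 5.2 Comparison with Simpler Rules

**Proposition 5.4 (Time averages).** *Suppose the output is $\sum_t\alpha_t\mathrm{Ow}_i(\nu,\mathcal P_t)$, with $\alpha_t\ge0$ and $\sum_t\alpha_t=1$. Suppose also that the joint law of the weights and tierings does not depend on $\nu$. If $n\ge2GT/(1-c_1)^2$, then some $\nu\in\mathcal V_B$ has error at least $B(1-c_1)/\sqrt{18GT}$.*

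**Proposition 5.5 (Deterministic protocols).** *If $n-k_1\ge2$, every deterministic adaptive protocol has error at least*
$$B\Big(1-\frac{2+2\log(TG2^{G-1})}{n-k_1-1}\Big)$$
*on some $\nu\in\mathcal V_B$.*

*Meaning.* For fixed proportions and large $n$, the best time average has error $\Theta(B/\sqrt T)$, and both of our upper bounds beat it as $T$ grows. A deterministic rule, such as sorting clients by their last Owen value, is barely better in the worst case than outputting $0$.

## 6 Conclusion

Under fixed capacities, the information in a sequence of tierings depends on whether all compatible orderings share a tier boundary. In large federations with fixed proportions, equal tiers allow only a logarithmic gain over time averaging. Every other choice of proportions allows a polynomial gain.

**Limitations and future work.** For a fixed number of equal tiers, a factor $\log\log T$ separates our bounds. For unequal tiers, we have not determined the exponent, and our $\gamma$ is small. The upper bounds need large federations. Our model charges for regroupings, so it does not constrain a server that can evaluate arbitrary coalitions without regrouping.

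The results concern the full class in SNOWFL's Assumption A.1. The particular utility in its Eq. 7 is additive, and for that utility the Owen and Shapley values already coincide. Intermediate classes, and games that change during training, remain open.

## References

- Anonymous. SNOWFL: Efficient and heterogeneous federated learning with SNip-OWen-values. Manuscript.
- A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. STOC, 2016.
- A. Casajus. The Shapley value, the Owen value, and the veil of ignorance. *Int. Game Theory Rev.*, 2009.
- Z. Cheng, W. Dai, Z. Wang, and J. Sun. Rewarding the heroes. arXiv:2611.40268, 2026.
- J. Goldwasser and G. Hooker. Stabilizing estimates of Shapley values with control variates. arXiv:2310.07672, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *JACM*, 1993.
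- Z. Liu, K. Lee, Y. Zhang, and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.
- S. López and M. Saboya. On the relationship between Shapley and Owen values. *Cent. Eur. J. Oper. Res.*, 2009.
- S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, and A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, 1977.
- L. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.
- M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
- G. Uribarri and A. Matakos. The price of exact Shapley values. arXiv:2612.00325, 2026.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
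- R. T. Witter, Y. Liu, and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv:2506.11849, 2025.

## A Lower Bounds

**Plain-language summary.** We hide random teams of $d$ clients. Client $i$ is useful exactly when it joins a small coalition containing a hidden team. A round reveals only the teams inside $i$'s own tier, and on average there is less than one. The server therefore learns the density of teams at the ordinary sampling rate.

### A.1 Proof of Theorem 5.1

**The hard games.** Mark each $d$-subset $J\subseteq M$ independently with probability $\lambda$. Set
$$\nu(S)=B\cdot\mathbb I\{i\in S,\ |S|\le k_G,\ S\text{ contains a marked set}\}.$$
This game takes values in $\{0,B\}$, so it lies in $\mathcal V_B$. Define
$$K=\binom{k_1-1}{d},\qquad W=\frac1{nK}\binom{k_G}{d+1}=\frac{c_G}{d+1}\prod_{j=1}^d\frac{k_G-j}{k_1-j}.$$
We compare the priors with $\lambda_0=1/(4K)$ and $\lambda_1=(1+T^{-1/2})\lambda_0\le1/(2K)$. Write $\mathbb E_0$ and $\mathbb E_1$ for their expectations.

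**The prior means are separated.** By (1),
$$\mathbb E_h\phi_i=\frac Bn\sum_{s<k_G}\Big(1-(1-\lambda_h)^{\binom sd}\Big).$$
For an integer $0\le r\le K$ and $\lambda\le1/(2K)$, the derivative of $1-(1-\lambda)^r$ in $\lambda$ is at least $r/2$. Also $\sum_{s<k_G}\binom sd=nKW$. Therefore
$$\Delta:=\mathbb E_1\phi_i-\mathbb E_0\phi_i\ \ge\ \tfrac12B(\lambda_1-\lambda_0)KW=\frac{BW}{8\sqrt T}.\tag{5}$$

**The Shapley value concentrates.** A uniform $s$-subset of $M$ contains a given $J$ with probability $\binom sd/\binom md$. Changing one mark thus changes $\phi_i$ by at most $BKW/\binom md$. Under either prior, the Efron–Stein inequality gives
$$\operatorname{Var}\phi_i\le\binom md\lambda_1\Big(\frac{BKW}{\binom md}\Big)^2\le B^2W^2\frac{K}{\binom md}\le B^2W^2c_1^d\le\frac{B^2W^2}{4096T}.\tag{6}$$

**The priors are hard to distinguish.** A visible coalition of size at most $k_G$ lies inside a single tier. If it contains $i$, this is $i$'s tier. The observations of a round are therefore determined by the marks of at most $K$ sets. Reveal those marks to the protocol.

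Fix the protocol's internal randomness. It reads at most $KT$ distinct marks. Given the past, each new mark is Bernoulli($\lambda_h$) under prior $h$, and
$$\mathrm{KL}\big(\mathrm{Ber}(\lambda_1)\,\|\,\mathrm{Ber}(\lambda_0)\big)\le\frac{(\lambda_1-\lambda_0)^2}{\lambda_0(1-\lambda_0)}\le\frac1{3KT}.$$
By the chain rule, the two transcript laws have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. This remains true after averaging over the internal randomness.

**Conclusion.** Consider the test that compares $\widehat\phi_i$ with the midpoint of the two prior means. Its two error probabilities sum to at least $1/2$. Hence, under some prior $h$, we have $|\widehat\phi_i-\mathbb E_h\phi_i|\ge\Delta/2$ with probability at least $1/4$. By (5), (6) and the triangle inequality,
$$\big(\mathbb E_h(\widehat\phi_i-\phi_i)^2\big)^{1/2}\ge\frac\Delta4-\frac{BW}{64\sqrt T}\ge\frac{BW}{64\sqrt T}.$$
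Some game in the support of this prior has at least this error. ∎

### A.2 Proof of Proposition 5.4

For distinct $j,l\in M$, let $\nu_{jl}(S)=B$ if $S$ contains $i$ and exactly one of $j,l$, and let it be $0$ otherwise. In an ordering, the marginal of $i$ is $B$ when $i$ lies between $j$ and $l$, and $0$ otherwise. So $\phi_i=B/3$.

The normalized difference $(\mathrm{Ow}_i-\phi_i)/B$ equals:

- $-1/3$ if $j$ and $l$ share a tier not containing $i$;
- $1/6$ if exactly one of them is in $i$'s tier;
- $0$ otherwise.

Use this rule, including for $j=l$, to define a symmetric $m\times m$ matrix $A_t$ from $\mathcal P_t$. Its entries depend only on the tiers of $j$ and $l$, so its rank is at most $G$.

The matrix $A=\sum_t\alpha_tA_t$ has rank at most $GT$. Its diagonal entries lie in $[-1/3,0]$, and $|\operatorname{tr}A|\ge(n-k_1)/3$. Since $\|A\|_F^2\ge(\operatorname{tr}A)^2/\operatorname{rank}A$,
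$$\sum_{j\ne l}A_{jl}^2\ge\frac{n^2(1-c_1)^2}{9GT}-\frac n9\ge\frac{n^2(1-c_1)^2}{18GT}.$$
On $\nu_{jl}$, the output differs from $\phi_i$ by $BA_{jl}$. Take expectations and choose the worst of the fewer than $n^2$ pairs. ∎

### A.3 Proof of Proposition 5.5

Run the protocol on the zero game. Let $\mathcal H$ consist of the sets $S\subseteq M$ for which $S\cup\{i\}$ is never visible. The two games
$$\nu_\pm(S)=\pm B\cdot\mathbb I\{i\in S,\ S\setminus\{i\}\in\mathcal H\}$$
lie in $\mathcal V_B$ and produce the same transcript. Their Shapley values are $\pm B\int_0^1\mu_p(\mathcal H)\,dp$, so one of them has error at least $B\int_0^1\mu_p(\mathcal H)\,dp$.

The visible coalitions lie in at most $L=TG2^{G-1}$ subcubes. Each subcube fixes the membership of at least $r=n-k_1-1$ clients of $M$. Hence
$$\int_0^1\big(1-\mu_p(\mathcal H)\big)\,dp\le2\int_0^\infty\min\{1,Le^{-rp}\}\,dp=\frac{2+2\log L}{r}.\qquad∎$$

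## B Upper Bounds

**Plain-language summary.** Extrapolation removes the fluctuations caused by Fourier degrees up to $\Lambda$. Averaging within a tier damps the higher degrees, unless $p$ is close to a tier boundary. With unequal capacities, every $p$ has a window in which this damping is uniformly strong.

### B.1 Three Basic Lemmas

**Lemma B.1 (Labels).** *The labels $(\ell_j)_{j\in M}$ are independent with law $(a_g)$. A round fails with probability at most $Ge^{-n\sigma^2}$. If every labelled round succeeds, all marginals used in (4) are observed.*

*Proof.* The construction is invariant under permutations of $M$. Given its multinomial counts, the labelling is therefore uniform. This proves the first claim.

For $g\ge2$, the event $n_g\le k_g-1$ is a deviation of at least $m\sigma$ below the mean. By Hoeffding's inequality it has probability at most $e^{-2m\sigma^2}\le e^{-n\sigma^2}$. A union bound proves the second claim.

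Each set $S$ in (4) consists, for one labelling, of some whole label classes from $\{2,\dots,G\}$ and part of class $1$. On success, $S$ and $S\cup\{i\}$ are both unions of whole tiers and a subset of $P_1$. So both are visible. ∎

**Lemma B.2 (Extrapolation weights).** *We have $\sum_s|\omega_s|\le N^{1/4}$. For integers $r\ge0$, the numbers $\zeta_r=\sum_s\omega_s\tau_s^r$ lie in $[0,1]$, and they equal $1$ when $r\le D$.*

*Proof.* Since $(D+1)^D/D!=\prod_{j=1}^D(1+1/j)^j\le e^D$,
$$\sum_s|\omega_s|\le\Big(\frac{D+1}\beta\Big)^D\sum_s\frac1{s!\,(D-s)!}\le\Big(\frac{2e}\beta\Big)^D\le N^{1/4}.$$

The number $\zeta_r$ is the value at $1$ of the polynomial interpolating $\tau^r$ at $\tau_0,\dots,\tau_D$. It therefore equals $1$ for $r\le D$.

All divided differences of $\tau^r$ at nonnegative points are nonnegative, and $1$ exceeds every node. So at $1$, each term of the Newton interpolation formula is nonnegative, and so is the remainder. This gives $0\le\zeta_r\le1$. ∎

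**Lemma B.3 (Variance in a window).** *The estimate (4) is unbiased for $\Phi(p)$, and*
$$\operatorname{Var}\widehat\Phi(p)\le\frac{B^2}N\Big(N^{-1/2}+\mathbb E|\rho|^\Lambda\Big).$$

*Proof.* Write $x_j=\mathbb I\{j\in S\}$ and $\chi_j=(x_j-p)/\sqrt{p(1-p)}$. The products $\chi_J=\prod_{j\in J}\chi_j$ form an orthonormal basis under $\mu_p$. Expand $f=\sum_J\hat f_J\chi_J$. Then $\hat f_\varnothing=\Phi(p)$ and $\sum_J\hat f_J^2\le B^2$.

**The second batch.** Put $X_J(\ell')=\mathbb E_Q\prod_{j\in J}\tilde q_Q(\ell'_j)$, so that $X_\varnothing=1$. Then
$$Z(\ell')=\sum_J\hat f_JX_J(\ell'),\qquad\mathbb E[X_JX_{J'}]=\mathbb I\{J=J'\}\,\mathbb E\rho^{|J|}.\tag{7}$$
The second identity holds because the labels are independent and each $\tilde q_Q$ has mean zero.

**The first batch.** Given $\ell$, include each $j$ in $S$ independently with probability $q_{Q_0}(\ell_j)$. Unconditionally, the pairs $(\ell_j,x_j)$ are independent and $S\sim\mu_p$. Define
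$$\psi_j=\mathbb I\{\ell_j=1\}\frac{x_j-u}{\sqrt{u(1-u)}},\qquad Y_J(\ell)=\mathbb E\Big[f(S)\prod_{j\in J}\psi_j\ \Big|\ \ell\Big].$$
Given $\ell$, the nonzero products of the $\psi_j$ are orthonormal. Bessel's inequality gives
$$\sum_JY_J(\ell)^2\le B^2.\tag{8}$$

Let $\kappa=\sqrt{a_1\theta}\le1$. Direct calculation gives $\mathbb E\psi_j=0$ and $\mathbb E[\psi_j\chi_j]=\kappa$. Since $x_j$ takes two values, $\mathbb E[\psi_j\mid x_j]=\kappa\chi_j$. By independence,
$$\mathbb EY_J=\kappa^{|J|}\hat f_J.\tag{9}$$

**The control variate.** Given $\ell$, $\ell'$ and $Q$, the law (3) has density
$$\prod_{j\in M}\big(1+\tau\kappa^{-1}\tilde q_Q(\ell'_j)\,\psi_j\big)$$
with respect to the same law at $\tau=0$. Expanding the product and averaging over $Q$ gives
$$U_\tau(\ell,\ell')=\sum_J(\tau/\kappa)^{|J|}\,Y_J(\ell)\,X_J(\ell').$$
Set $h_J=\zeta_{|J|}\kappa^{-|J|}N^{-1}\sum_\ell Y_J(\ell)$. Since $\zeta_0=1$, the terms involving $Y_\varnothing$ cancel in (4), leaving
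$$\widehat\Phi(p)-\Phi(p)=\frac1N\sum_{\ell'}\sum_{J\ne\varnothing}(\hat f_J-h_J)\,X_J(\ell').$$
Conditional on the first batch, this is an average of $N$ independent centered variables. By (7) and (9),
$$\operatorname{Var}\widehat\Phi(p)=\frac1N\sum_{J\ne\varnothing}\mathbb E\rho^{|J|}\,\Big[(1-\zeta_{|J|})^2\hat f_J^2+\operatorname{Var}h_J\Big].$$

By Lemma B.2, the first term in brackets is at most $\hat f_J^2$ and vanishes unless $|J|>\Lambda$. These terms contribute at most $B^2\,\mathbb E|\rho|^\Lambda$ to the sum.

Since $\tau_s\le\beta\le\kappa^2\le\kappa$, Lemma B.2 also gives $\zeta_r\kappa^{-r}\le N^{1/4}$ for all $r$. With (8), this yields $\sum_J\operatorname{Var}h_J\le B^2N^{-1/2}$. ∎

**Total error.** The absolute coefficients in (4) sum to at most $2+N^{1/4}\le3T^{1/4}$. The $T^2$ draws of Section 4.4 therefore add error at most $3BT^{-3/4}$.

Let $\pi$ be the probability that the protocol falls back to the output $0$. Since $|\phi_i|\le B$, Minkowski's inequality bounds the total error by
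$$\int_0^1\sqrt{\operatorname{Var}\widehat\Phi(p)}\,dp+3BT^{-3/4}+B\sqrt\pi.\tag{10}$$
No independence between different values of $p$ is needed.

### B.2 Proof of Theorem 5.2

**Lower bound.** The hypotheses give $d<n/G$ and $d+1\le C\log T/\log G$. Apply Theorem 5.1.

**Parameters.** For the upper bound, take
$$N=\lfloor T/2\rfloor,\qquad\varepsilon=\frac1{G\log T},\qquad\sigma=\frac\varepsilon{G^2},\qquad\beta=\frac\varepsilon{2G^2}.$$
Then $\Lambda=\log N/\big(4\log(4eG^3\log T)\big)$. If $C_0$ is large enough, $T\ge G^{C_0}$ ensures
$$\varepsilon\le\tfrac14,\qquad\Lambda\ge20,\qquad N^{-1/4}\le C\varepsilon.\tag{11}$$
By Lemma B.1 and the hypothesis on $n$, we have $\pi\le TG\cdot T^{-4}\le T^{-2}$.

**Windows.** Write $a=1/G+\sigma\le2/G$. Note that $(1-\varepsilon)/G\le a_1\le1/G$. For $j=0,\dots,G-1$ and $u\in[\varepsilon,1-\varepsilon]$, put $p=ja+a_1u$, and let $\mathcal Q$ consist of all $j$-subsets of $\{2,\dots,G\}$. The choice of $\beta$ is valid, because $a_1\theta\ge4a_1^2u(1-u)\ge\beta$.

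These $G$ intervals of $p$ are disjoint. Their total length is $Ga_1(1-2\varepsilon)\ge1-3\varepsilon$.

**The remaining values of $p$.** Here we use plain Monte Carlo. Let $k=n/G$. Draw $s\sim\mathrm{Bin}(m,p)$, and write $s=j'k+s'$ with $0\le s'<k$. Take $P_2\cup\dots\cup P_{j'+1}$ together with a uniform $s'$-subset of $P_1\setminus\{i\}$.

This set has law $\mu_p$, and its marginal is observed. Let $\widehat\Phi(p)$ be the average, over $N$ rounds, of that marginal's conditional mean given the tiering. It is unbiased, has variance at most $B^2/N$, and has nonnegative coefficients summing to $1$. So (10) still applies, and these $p$ contribute at most $3\varepsilon B/\sqrt N$ to it.

**Correlation in window $j$.** Put $r=\min\{j+1,G-j\}$. Then $(r-1)a\le\min\{p,1-p\}\le ra$, which gives
$$\theta\ge\frac{u(1-u)}{4r},\qquad p(1-p)\ge\frac{(r-1)a}2.\tag{12}$$

We claim that $\mathbb E\rho^{10}\le Cr^{-5}$. For $r=1$ this follows from (2). For $r\ge2$, let $H=|Q\cap Q'|$, so that
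$$p(1-p)\,\rho=aH+a_1u^2-p^2.$$
The mean of the right side is the variance, under $(a_g)$, of the function $\mathbb E_Qq_Q$. That function takes values in $[0,1]$ and is constant off label $1$. Its variance is therefore at most $a_1\le a$. By (12),
$$|\rho|\le\frac{2\,(1+|H-\mathbb EH|)}{r-1}.$$

Replacing $Q,Q'$ by their complements in $\{2,\dots,G\}$ changes $H$ by a constant. Thus $H-\mathbb EH$ is a centered hypergeometric variable with $\min\{j,G-1-j\}=r-1$ draws. The inequality of Hoeffding (1963) for sampling without replacement gives
$$\Pr(|H-\mathbb EH|\ge t)\le2e^{-2t^2/(r-1)}.$$
So $\mathbb E|H-\mathbb EH|^{10}\le Cr^5$, and the claim follows.

**Integration.** By (2), (11), (12) and the claim,
$$\big(\mathbb E|\rho|^\Lambda\big)^{1/2}\le(1-\theta)^{\Lambda/4}\big(\mathbb E\rho^{10}\big)^{1/2}\le Cr^{-5/2}\exp\Big(-\frac{\Lambda u(1-u)}{16r}\Big).$$
The exponential integrates over $u\in[0,1]$ to at most $64r/\Lambda$. Each value of $r$ arises from at most two windows, and $dp=a_1\,du\le du/G$. By Lemma B.3, the windows contribute at most
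$$\frac B{\sqrt N}\Big(N^{-1/4}+\frac C{G\Lambda}\sum_{r\ge1}r^{-3/2}\Big)$$
to (10). Using (11), the total error is at most
$$\frac{CB}{\sqrt T}\Big(\varepsilon+\frac1{G\Lambda}\Big)\le C\,\frac{B\log(G\log T)}{G\sqrt T\log T}.\qquad∎$$

### B.3 Proof of Theorem 5.3

**Intuition.** If $p$ lies too near a boundary in one ordering of the tiers, moving the smallest tier forward shifts that boundary away.

**Lemma B.4 (Avoiding boundaries).** *For every $p\in[\delta/2,1-\delta/2]$, there is $Q\subseteq\{2,\dots,G\}$ with*
$$c(Q)\in I:=[\,p-c_1+\delta/2,\ p-\delta/2\,].$$

*Proof.* Add the tiers $2,3,\dots,G$ in order. The partial sums start at $0\le p-\delta/2$ and end at $1-c_1\ge p-c_1+\delta/2$.

If none of them lies in $I$, some step jumps over $I$. Say this step adds tier $g$ to $Q=\{2,\dots,g-1\}$. Then $c_g>c_1-\delta\ge c_G$, so $g\ne G$. Since $c_g\le c_1$, we also have
$$p-c_1-\delta/2<c(Q)<p-c_1+\delta/2.$$
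Now $G\notin Q$ and $\delta\le c_G\le c_1-\delta$. Hence $c(Q\cup\{G\})\in I$. ∎

**Part (a).** If $T<8G$, output $0$, which meets the bound. Otherwise take
$$N=\lfloor T/(4G)\rfloor\ge T/(8G),\qquad\sigma=\frac\delta{4G},\qquad\beta=\frac{\delta^2}2.$$

The number of rounds with $i\in P_1$ is binomial with mean at least $T/G$. By the Chernoff bound, it is below $2N$ with probability at most $e^{-T/(8G)}$. We use the first $2N$ such rounds, continuing the schedule beyond $T$ for the analysis if necessary. Lemma B.1 and the hypothesis on $n$ give
$$\pi\le e^{-T/(8G)}+T^{-2}.$$

Since $c_1\ge2\delta$, we have $a_1\ge\delta$. Every $p\in(0,1)$ has a window $\mathcal Q=\{Q\}$ with $\theta\ge\delta/2$:

- If $p<\delta/2$, take $Q=\varnothing$. Then $u\le1/2$ and $\theta=(1-u)/(1-p)\ge1/2$.
- If $p>1-\delta/2$, take $Q=\{2,\dots,G\}$. Then $u\ge1/2$ and $\theta=u/p\ge1/2$.
- Otherwise take $Q$ from Lemma B.4. Since $G\sigma=\delta/4$, both $a_1u=p-a(Q)$ and $a_1(1-u)$ are at least $\delta/4$. So $a_1u(1-u)\ge\delta/8$ and $\theta\ge\delta/2$.

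Thus $\beta\le a_1\theta$ for every $p$. By (2) and the inequality $\log(4e/\delta^2)\le2\log(4/\delta)$,
$$\mathbb E|\rho|^\Lambda\le e^{-\delta\Lambda/2}\le N^{-2\gamma}.$$
Since $\gamma\le1/4$, Lemma B.3 gives $\operatorname{Var}\widehat\Phi(p)\le2B^2N^{-1-2\gamma}$. Each term of (10) is then at most $CB(G/T)^{1/2+\gamma}$.

**Part (b).** If $k_G\ge2d^2$, then $d<k_G$, and the product in Theorem 5.1 is at least
$$\Big(\frac{c_G}{c_1}\Big)^d\Big(1-\frac d{k_G}\Big)^d\ \ge\ \frac12\Big(\frac{c_G}{c_1}\Big)^d\ \ge\ \frac{c_G}{2c_1}\,(4096T)^{-\Gamma}.$$
Since $d=O(\log T)$ for fixed proportions, the bound follows. ∎
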